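# Inferring Probabilistic Theories by Sorting Two Purses

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pednault modified the minimum description-length rule so that, on any observation stream that has an optimal computable theory, it eventually selects only optimal theories. This paper gives a short, complete proof of his theorem. The proof uses a gambler with two purses, who bets the richer purse according to one theory and the poorer according to another. Sorting two numbers changes neither their sum nor their product. The sum makes the gambler's strategy legal, and the product shows that it permanently retains, up to a constant factor, the square root of any lead that the second theory gains over the first.

## 1. INTRODUCTION

The minimum description-length principle [Rissanen 1978] prefers the theory $T$ for which the length $\ell(T)$ of the theory, plus the length of the data encoded with its help, is least. Guarantees for such rules commonly assume that the data are drawn at random from one of the candidate theories [e.g., Poland and Hutter 2005; Hutter 2009; Li *et al.* 2026]. Pednault [1988] gave a guarantee for individual sequences. His rule minimizes

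$$\ell(T)+d(b_1\cdots b_k\,\|\,T),$$

where $d$ is the amount by which the total length obtained with $T$ exceeds the least possible. A theory is optimal if this excess stays bounded. His main result (his Theorem 2) says that, if an optimal theory exists, the rule settles into a finite set of optimal theories.

The difficulty is to exclude a theory that falls arbitrarily far behind but keeps recovering. Pednault does so with a dichotomy (his Theorem 1): the excess either is bounded or tends to infinity. He only indicates its proof, and I know of no published completion. Milovanov [2020] argues in the same way for a similar rule on Martin-Löf random sequences, taking the dichotomy from the Schnorr–Levin theorem.

The standard tool for making a temporary lead permanent is the *savings trick*. Its usual proof first replaces a strategy by a positive, rational-valued one, so that comparisons can be decided, and then banks money whenever a threshold is passed [e.g., Brattka *et al.* 2016, Proposition 3.4 of the long version]. That version measures the lead against a fair coin. Reference measures that can vanish require further care [Rute 2016]. Dawid *et al.* [2011] instead average strategies stopped at all possible thresholds, and obtain a square-root guarantee among others.

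Lemma 1 below is a form of the savings trick, and its statement should be credited to this earlier work. Its proof by sorting is, as far as I know, new. A single application of the lemma proves Pednault's theorem, without the dichotomy. Sections 2–4 contain the whole argument and rely on none of the results just cited. Section 5, which the main proof does not need, obtains the dichotomy from the same construction.

## 2. PROTECTING A LEAD

Let $x,y$ denote finite binary strings, $a$ a bit, $\varepsilon$ the empty string, and $|x|$ the length of $x$.

**Definition 1.** A *gambling function* $p$ assigns to every string $x$ two nonnegative numbers $p(0\mid x)$ and $p(1\mid x)$ with sum 1. It is *computable* if some program $\hat p$, given $x$, $a$ and an integer $\alpha$, returns a rational number within $2^{-\alpha}$ of $p(a\mid x)$.

Set $p(\varepsilon)=1$ and $p(xa)=p(x)\,p(a\mid x)$. Apart from a factor $2^{|x|}$ common to all gamblers, $p(x)$ is the capital after $x$ of a gambler who divides each stake according to $p$. It may be irrational or zero.

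**Lemma 1.** For any computable gambling functions $p$ and $r$, there is a positive computable gambling function $q$ such that, whenever $x$ is a prefix of $y$ and $p(y)>0$,

$$\sqrt{\frac{r(x)}{p(x)}}\;\le\;3\,\frac{q(y)}{p(y)}\,.$$

*Proof.* Keep two purses, always betting the richer, $u$, according to $p$ and the poorer, $v$, according to $r$. That is, let $u(\varepsilon)=v(\varepsilon)=1$ and

$$\begin{aligned}u(xa)&=\max\{\,u(x)\,p(a\mid x),\;v(x)\,r(a\mid x)\,\},\\ v(xa)&=\min\{\,u(x)\,p(a\mid x),\;v(x)\,r(a\mid x)\,\}.\end{aligned}\tag{1}$$

*Sorting preserves sums.* The positive function

$$q(x)=\tfrac13\left(u(x)+v(x)+2^{-|x|}\right)$$

therefore satisfies $q(x0)+q(x1)=q(x)$, and $q(\varepsilon)=1$. So it arises from the gambling function $q(a\mid x)=q(xa)/q(x)$. This is computable, since it is built from values of $p$ and $r$ by finitely many sums, products, maxima and minima, and one division by a number that is at least $2^{-|x|}/3$.

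*Sorting preserves products.* By induction $uv=pr$, and since $u\ge v$ we have $u\ge\sqrt{pr}$. Also $u(xa)\ge u(x)\,p(a\mid x)$, so $u/p$ never decreases along the prefixes of $y$. Hence

$$\sqrt{\frac{r(x)}{p(x)}}\;\le\;\frac{u(x)}{p(x)}\;\le\;\frac{u(y)}{p(y)}\;\le\;3\,\frac{q(y)}{p(y)}\,.\qquad\blacksquare$$

A program for $q$ never has to decide which purse is richer, because the maximum or minimum of two approximations approximates the true maximum or minimum equally well.

## 3. COMPARING CODE LENGTHS

From here on, a *program* means a program for a gambling function, $\ell(\hat p)$ is its length in bits, and logarithms are binary. Fix any infinite stream $b_1b_2\cdots$ and write $p_n=p(b_1\cdots b_n)$. Pednault's excess $d(b_1\cdots b_n\,\|\,\hat p)$ is

$$d_n(\hat p)=\ell(\hat p)-\log p_n-\min_{\hat q}\,[\,\ell(\hat q)-\log q_n\,]\;\ge\;0,\tag{2}$$

with $d_n(\hat p)=\infty$ if $p_n=0$. (His Equation 9 misprints $p$ for $q$ inside the minimum; compare his Equation 3.) The minimum is attained: the bracket is finite for some program, it is at least $\ell(\hat q)$, and only finitely many programs lie below any given length. The minimum in the selection rule is attained for the same reason.

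**Definition 2.** A program $\hat p$ is *optimal* if $\sup_n d_n(\hat p)<\infty$.

This is Pednault's Condition 10. When $p_n,q_n>0$, subtracting two instances of Equation 2 gives

$$d_n(\hat p)=d_n(\hat q)+\ell(\hat p)-\ell(\hat q)+\log\frac{q_n}{p_n}\,.\tag{3}$$

Since $d_n(\hat q)$ and $\ell(\hat p)$ are nonnegative, it follows that

$$\log\frac{q_n}{p_n}\;\le\;d_n(\hat p)+\ell(\hat q)\,.\tag{4}$$

## 4. CONVERGING TO OPTIMAL PROGRAMS

**Theorem 1** (Pednault's Theorem 2)**.** Assume that the stream has an optimal program $\hat p^*$. For each $k$, let $\hat p^k$ be any program $\hat p$ minimizing $\ell(\hat p)+d_k(\hat p)$. Then:

(1) The set $\{\hat p^1,\hat p^2,\ldots\}$ is finite.

(2) For all but finitely many $k$, the program $\hat p^k$ is optimal.

*Proof.* The first step is Pednault's. Let $B=\ell(\hat p^*)+\sup_n d_n(\hat p^*)$. Since $\hat p^*$ is always a candidate,

$$\ell(\hat p^k)+d_k(\hat p^k)\le B\qquad\text{for all }k.\tag{5}$$

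In particular $\ell(\hat p^k)\le B$, which proves the first claim.

From some point on, therefore, the only programs selected are those selected infinitely often. Let $\hat p$ be one of them. Apply Lemma 1 to $p$ and $r=p^*$, and fix a program $\hat q$ for the resulting $q$.

Given any $n$, choose $k\ge n$ with $\hat p^k=\hat p$. Then $d_k(\hat p)\le B$, so $p_n\ge p_k>0$. Also $p^*_n>0$, since $\hat p^*$ is optimal. Lemma 1 and Inequality 4 give

$$\log\frac{p^*_n}{p_n}\;\le\;2\log\frac{3q_k}{p_k}\;\le\;2B+2\ell(\hat q)+\log 9\,.$$

By Equation 3,

$$d_n(\hat p)\;\le\;d_n(\hat p^*)+\ell(\hat p)+\log\frac{p^*_n}{p_n}\;\le\;4B+2\ell(\hat q)+\log 9\,.$$

This bound does not depend on $n$, so $\hat p$ is optimal. $\blacksquare$

## 5. RECOVERING THE DICHOTOMY

The proof above never estimates $\ell(\hat q)$, because $\hat p$ faces a single rival, $\hat p^*$. Pednault's dichotomy applies even when no optimal program exists, so the rival may change with $n$ and its length must be tracked. In this section only, we assume the usual property of a universal language: for any algorithm that transforms programs into programs, there is a constant $c$ such that the gambling function obtained from $\hat r$ has a program of length at most $\ell(\hat r)+c$.

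**Theorem 2** (Pednault's Theorem 1)**.** For every stream and every program $\hat p$, the sequence $d_n(\hat p)$ is bounded or tends to infinity.

*Proof.* For any program $\hat r$, put $W=2^{\ell(\hat r)}$ and run Equation 1 from $u(\varepsilon)=W$ and $v(\varepsilon)=1$. Now $u^2\ge uv=Wpr$ and $u\ge Wp$. As in Lemma 1,

$$q(x)=\tfrac12\left(u(x)-Wp(x)+v(x)+2^{-|x|}\right)$$

defines a positive computable gambling function. It is obtained from $\hat r$ by an algorithm, so it has a program with $\ell(\hat q)\le\ell(\hat r)+c$, where $c$ depends on $\hat p$ but not on $\hat r$.

Suppose that $d_k(\hat p)$ does not tend to infinity, so that $d_k(\hat p)\le\beta$ for some $\beta$ and infinitely many $k$. Given $n$, choose such a $k\ge n$, and choose $\hat r$ with $d_n(\hat r)=0$. Equation 3, the monotonicity of $u/p$, and Inequality 4 give

$$W\,2^{(d_n(\hat p)-\ell(\hat p))/2}=\sqrt{\frac{Wr_n}{p_n}}\le\frac{u_n}{p_n}\le\frac{u_k}{p_k}\le W+\frac{2q_k}{p_k}\le W\left(1+2^{\beta+c+1}\right).$$

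Cancelling $W$ bounds $d_n(\hat p)$ independently of $n$. $\blacksquare$

## 6. SUMMARY AND DISCUSSION

Pednault's convergence theorem has been proved for every stream, for real-valued gambling functions that may vanish, and for any way of breaking ties. Two things make the proof simpler than the arguments described in the introduction.

First, a program that is selected infinitely often is compared with one fixed rival. This removes the dichotomy, and with it any need to estimate the lengths of constructed programs or to introduce a universal semimeasure. Theorem 1 requires only that every computable gambling function have a program, that lengths be nonnegative, and that finitely many programs lie below each length.

Second, the savings argument is reduced to one recursion and two conserved quantities. It needs no thresholds, stopping times, infinite mixtures, or reduction to rational-valued strategies. The construction never divides by $p$ or $r$, so their zeros need no separate treatment.

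The selection rule enters only through Inequality 5. The conclusion therefore also holds, with a larger $B$, when the minimum is found only to within a fixed number of bits. This is the kind of approximation that Li *et al.* [2026] study for expected prediction error. Pednault's question about the unmodified rule, which minimizes $d_k$ alone, is not addressed here.
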